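# ALLOCATION IN REPAIRABLE AND INTERACTING SYSTEMS THROUGH SAMPLE PATH SCHUR CONVEXITY

Claude

*Autonomous unpublished manuscript*

Consider $m$ two-state facilities, where facility $i$ switches from 0 to 1 at a rate proportional to $\gamma_i(t)$, a quantity set by the resource it receives. The facilities may return to 0 any number of times and may interact with each other and with an environment. We assume that these other mechanisms are monotone, treat the facilities alike, and never switch two facilities in opposite directions at once, and that the initial state is exchangeable. Suppose the ranking of the $\gamma_i(t)$ does not change with $t$. We show that the entire process of the number of facilities in state 1 is stochastically smaller under $\boldsymbol\gamma$ than under $\boldsymbol\gamma'$, in every such system, if and only if $\boldsymbol\gamma(t)$ weakly sup-majorizes $\boldsymbol\gamma'(t)$ for almost every $t$. This carries the theorems of Proschan and Sethuraman and of Liyanage and Shanthikumar from independent lifetimes to systems with repair and feedback. Applications are given to heterogeneous exponential servers with arbitrary input and random choice of idle server, to Markovian repairable systems, and to Markovian SIS epidemics in populations of any size.

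*AMS subject classification.* 60E15, 60K25, 90B25, 92D30.

*Key words and phrases.* Stochastic allocation, stochastic Schur convexity, sample path ordering, heterogeneous servers, resequencing, repairable systems, SIS epidemic.

## 1. Introduction

Consider a system of $m$ facilities, each of which is at any time in state 0 or state 1. Giving $r_i$ units of a resource to facility $i$ determines how fast it passes from 0 to 1. Let $N(t;\mathbf r)$ be the number of facilities in state 1 at time $t$, and let $\mathcal S$ be the set of feasible allocations. We study the problem

$$\max\Big\{Ef(N(\cdot\,;\mathbf r)):\ \sum_{i=1}^m r_i=R,\ \mathbf r\in\mathcal S\Big\},\tag{1.1}$$

where all that is known about the utility $f$ is that it is a monotone functional of the path. For example, the facilities may be parallel assembly stations, with $r_i$ workers at station $i$ and state 1 meaning "free". They may also be machines that fail and are repaired, or individuals who are infected and recover.

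Suppose first that the facilities are independent and switch only once. The path of $N$ is then the vector of order statistics of $m$ lifetimes. Proschan and Sethuraman (1976) showed that, for proportional hazards, this vector increases stochastically as the hazard rates increase in majorization. Related couplings are due to Ball (1985), Barbour, Lindvall and Rogers (1991) and Hu (1995). Liyanage and Shanthikumar (1993) treated hazard rates that are concave in the resource or submodular in the facility and the resource. They thereby characterized optimal allocations without knowledge of the utility.

In most manufacturing, communication and reliability systems, however, the facilities switch repeatedly and influence one another. With unequal rates, $N$ is not Markov and its law is in general intractable. Two copies of the system also fall out of step, so the comparison of lifetimes cannot simply be repeated after each repair.

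The purpose of this paper is to show that the comparison nevertheless holds, for whole sample paths, in the class of symmetric monotone systems of Definition 2.3. The proof rests on an exact representation. To an observer who cannot tell two facilities apart, an unequal pair looks exactly like a more equal pair in which some switches are suppressed. Section 2 gives the comparison theorem, its converse and the resulting Schur convexity. Section 3 treats nonidentical facilities, and Section 4 contains the applications. Facilities with more than two states are not covered.

## 2. Sample Path Schur Convexity

In this section we define the systems to be studied and prove the main theorem. The words "increasing" and "decreasing" are used in the weak sense, and $x_{[1]}\ge\dots\ge x_{[m]}$ are the ordered coordinates of $\mathbf x$.

**DEFINITION 2.1** We say that $\mathbf x$ *weakly sup-majorizes* $\mathbf y$, written $\mathbf x\ge^{wm}\mathbf y$, if

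$$\sum_{i=k}^m x_{[i]}\le\sum_{i=k}^m y_{[i]},\qquad k=1,\dots,m.\tag{2.1}$$

If equality holds for $k=1$, then $\mathbf x$ *majorizes* $\mathbf y$, written $\mathbf x\ge_m\mathbf y$. For processes we write $Y\le_{st}Y'$ if $Ef(Y)\le Ef(Y')$ for every bounded measurable $f$ that is increasing in the pointwise order of paths.

Let $\mathcal Z$ be a countable partially ordered set, the states of the *environment*. Give $E=\{0,1\}^m\times\mathcal Z$ the product order. For $e=(\mathbf x,z)\in E$ put $|\mathbf x|=\sum x_i$, and let a permutation $\pi$ act on $e$ by permuting the coordinates of $\mathbf x$.

**DEFINITION 2.2** A Markov kernel $K$ on $E$ is *monotone* if $Kf$ is increasing for every bounded increasing $f$. It is *neutral* if

(i) $K(\pi e,\pi e')=K(e,e')$ for all $e,e',\pi$, and

(ii) $K((\mathbf x,z),(\mathbf x',z'))>0$ only if $\mathbf x'\ge\mathbf x$ or $\mathbf x'\le\mathbf x$.

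**DEFINITION 2.3** (*Cooperative System*): Let $\gamma_1,\dots,\gamma_m$ be nonnegative locally integrable functions on $\mathbb R_+$. A *cooperative system* with rates $\boldsymbol\gamma$ is a process $(\mathbf X(t),Z(t))$ on $E$ specified as follows.

(a) The law of the initial state is invariant under permutations.

(b) In a state $(\mathbf x,z)$ with $x_i=0$, facility $i$ switches to 1 at rate $\gamma_i(t)\,a(t,|\mathbf x|,z)$. The *pressure* $a(t,k,z)\ge0$ is measurable and increasing in $(k,z)$, and $\bar a(t)=\sup_{k,z}a(t,k,z)$ is locally bounded.

(c) At epochs $\tau_1\le\tau_2\le\cdots$, finitely many in each bounded interval, the state jumps according to monotone neutral kernels $K_1,K_2,\dots$. The sequence $(\tau_n,K_n)$ may be random. In that case it is drawn in advance, independently of the initial state, and the dynamics are understood conditionally on it.

Put $N(t)=|\mathbf X(t)|$ and $Y^{\boldsymbol\gamma}=\{(N(t),Z(t)),\,t\ge0\}$. When two rate vectors are compared, the initial law, the pressure and the law of $(\tau_n,K_n)$ are held fixed.

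**REMARK 2.4** (i) Part (c) allows every facility in state 1 to return to 0 at a rate $\rho(t,k,z)\le\bar\rho$ that is decreasing in $(k,z)$. At the epochs of a Poisson process of rate $m\bar\rho$, choose a facility uniformly and set it to 0 with probability $\rho/\bar\rho$. This kernel is neutral. Using the same facility and the same uniform variable in two ordered states shows that it is monotone.

(ii) Any subset of the facilities of a cooperative system forms a cooperative system when the remaining facilities are counted as part of the environment. The switches of a remaining facility $i$ are generated under (c): at Poisson epochs of rate $\gamma_i\bar a$, set $x_i=1$ with probability $a/\bar a$.

We first work in discrete time. A *chain* starts from a permutation invariant law and makes steps of two kinds, in a prescribed order.

- A *neutral step* applies a monotone neutral kernel.
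- A *shock step* $n$ draws the label $i$ with probability $p_i(n)$, and no label with probability $1-\sum_ip_i(n)$. The label is *accepted* with probability $a_n(|\mathbf x|,z)$, where $a_n$ is increasing. If label $i$ is accepted, $x_i$ is set to 1, whatever its previous value.

The kernel of a shock step is monotone. We write $Y(\mathbf p)$ for the sequence of values of $(|\mathbf x|,z)$. By Kamae, Krengel and O'Brien (1977), two random sequences in a countable partially ordered set are stochastically ordered as soon as all their finite initial segments are. We may therefore fix a finite horizon $\ell$. The next lemma is a standard result of the same paper.

**LEMMA 2.5** *Let $\xi$ be a Markov chain with monotone kernels $P_n$ on a countable partially ordered set. Let $\zeta$ have the same initial law. Suppose that the law of $\zeta_n$ given the past of $\zeta$ is stochastically smaller than $P_n(\zeta_{n-1},\cdot)$ for each $n$. Then $\zeta\le_{st}\xi$.*

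**PROOF** For a bounded increasing $f_\ell(e_0,\dots,e_\ell)$ define recursively

$$f_{n-1}(e_0,\dots,e_{n-1})=\sum_eP_n(e_{n-1},e)f_n(e_0,\dots,e_{n-1},e).$$

Every $f_n$ is increasing. Hence $f_n(\zeta_0,\dots,\zeta_n)$ is a supermartingale, while $f_n(\xi_0,\dots,\xi_n)$ is a martingale with the same initial mean. ∎

The main step is the following comparison for two facilities.

**LEMMA 2.6** *Suppose two chains differ only in their label probabilities $\mathbf p$ and $\mathbf p'$, and that at every shock step*

$$p_i=p_i'\ \ (i\ge3),\qquad p_1+p_2=p_1'+p_2',\qquad|p_1'-p_2'|\le p_1-p_2.\tag{2.2}$$

*Then $Y(\mathbf p)\le_{st}Y(\mathbf p')$.*

**PROOF** Let $\xi$ and $\xi'$ be the two chains. Split a state into its *sign* $\sigma=x_1-x_2$ and its *visible part* $(j,x_3,\dots,x_m,z)$, where $j=x_1+x_2$. Let $I_n=1$ if step $n$ is a shock step at which label 1 or 2 is drawn and accepted, and let $I_n=0$ otherwise. The *record* at time $n$ consists of the visible parts and the indicators $I$ up to time $n$.

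We construct a third process $\zeta$, which has the same initial law and moves like $\xi'$, except that some switches from 0 to 1 are suppressed. The construction is inductive and maintains two properties.

(A) The records of $\xi$ and $\zeta$ at time $n$ have the same law.

(B) For each record of positive probability, let $u$ and $v$ be the conditional means of the current sign in $\xi$ and in $\zeta$, respectively, given that record. Then $|v|\le u$.

At time 0 both hold, with $u=v=0$. Fix a record at time $n-1$, with its values $j,u,v$, and denote the updated means by $u^+,v^+$.

*Transitions with $I_n=0$.* These are not modified. Given the whole past, the probability of each such new record entry depends only on the current visible part, and it is the same in $\xi$ and $\zeta$. For neutral steps this follows from Definition 2.2 (i), and for shock steps from (2.2). In particular, the new entry carries no information about the old sign.

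If $j=1$ both before and after the step, the sign is unchanged, by Definition 2.2 (ii) in the neutral case. Then $u^+=u$ and $v^+=v$. If $j\ne1$ before the step, the old state is invariant under the interchange of facilities 1 and 2, so $u^+=v^+=0$. If $j\ne1$ after the step, the sign is 0. Thus (B) is preserved.

*Transitions with $I_n=1$.* Write

$$p_{1}=w\frac{1+b}2,\quad p_2=w\frac{1-b}2,\quad p_1'=w\frac{1+c}2,\quad p_2'=w\frac{1-c}2,\qquad|c|\le b\le1.$$

In both processes the event $I_n=1$ has probability $wa_n(|\mathbf x|,z)$, whatever the sign. If $j=2$, nothing changes. If $j=0$, both processes move to $j=1$, with $u^+=b$ and $v^+=c$.

It remains to consider $j=1$. In $\xi$ the accepted label is that of the facility in state 0 with probability $(1-\sigma b)/2$. Given the record and $I_n=1$, the chain $\xi$ therefore moves to $j=2$ with probability $(1-ub)/2$. If it stays at $j=1$, Bayes' rule gives

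$$u^+=\frac{u+b}{1+ub}.\tag{2.3}$$

Without modification, $\zeta$ would move to $j=2$ with probability $(1-vc)/2$. This is at least $(1-ub)/2$, because $|vc|\le ub$. Choose $\kappa\in[0,1]$ with

$$\kappa(1-vc)=1-ub.\tag{2.4}$$

When the accepted label in $\zeta$ is that of the facility in state 0, carry out the switch with probability $\kappa$ and suppress it otherwise. In either case $I_n=1$, and the record does not show whether a suppression took place. By (2.4), property (A) is preserved.

If the pair moves to $j=2$, then $u^+=v^+=0$. Otherwise Bayes' rule gives

$$(1+ub)\,v^+=2v-\kappa(v-c)=(v+c)+(1-\kappa)(v-c).\tag{2.5}$$

Now

$$(u+b)(1+vc)-(v+c)(1+ub)=(u-v)(1-bc)+(b-c)(1-uv)\ge0,$$

and the same holds with $v$ replaced by $-v$, or $c$ by $-c$, or both. Hence $|v+c|\le u^+(1+vc)$ and $|v-c|\le u^+(1-vc)$. From (2.5) and (2.4),

$$(1+ub)|v^+|\le u^+\{(1+vc)+(1-\kappa)(1-vc)\}=u^+(1+ub).$$

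This proves (B) and completes the construction.

Each step of $\zeta$ is a draw from the kernel of $\xi'$, possibly followed by the cancellation of an upward switch. So $\zeta\le_{st}\xi'$ by Lemma 2.5. The sequence $(|\mathbf x|,z)$ is a function of the record, and by (A) it has the same law in $\zeta$ as in $\xi$. ∎

Call $\boldsymbol\gamma$ *ranked* if the facilities can be numbered so that $\gamma_1(t)\ge\dots\ge\gamma_m(t)$ for all $t$. Constant rates are always ranked.

**THEOREM 2.7** *Let $\boldsymbol\gamma$ be ranked and let $\boldsymbol\gamma'$ be any rate vector. Then*

$$Y^{\boldsymbol\gamma}\le_{st}Y^{\boldsymbol\gamma'}\ \text{ in every cooperative system}\tag{2.6}$$

*if and only if*

$$\boldsymbol\gamma(t)\ge^{wm}\boldsymbol\gamma'(t)\ \text{ for almost every }t.\tag{2.7}$$

**PROOF** Assume (2.7), with $\gamma_1\ge\dots\ge\gamma_m$. Generate the switches (b) of both systems from a Poisson process of intensity

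$$\nu(t)=\bar a(t)\sum_i(\gamma_i(t)+\gamma_i'(t)).$$

At a point $t$, use the label probabilities $\bar a(t)\boldsymbol\gamma(t)/\nu(t)$ and $\bar a(t)\boldsymbol\gamma'(t)/\nu(t)$, respectively, and the acceptance function $a(t,\cdot)/\bar a(t)$. Condition on these points and on $(\tau_n,K_n)$. We obtain two chains in which each $\mathbf p(n)$ is a decreasing vector and $\mathbf p(n)\ge^{wm}\mathbf p'(n)$. It suffices to compare them over a finite horizon. Let $\mathbf q(n)$ be the decreasing rearrangement of $\mathbf p'(n)$. We pass from $\mathbf p$ to $\mathbf p'$ in three stages, each of which increases $Y$ stochastically.

First, increase $p_1(n)$ until $\mathbf p(n)$ and $\mathbf q(n)$ have the same sum. This increases $Y$ by Lemma 2.5. The new $\mathbf p(n)$ is decreasing and majorizes $\mathbf q(n)$.

Second, take an $n$ with $\mathbf p(n)\ne\mathbf q(n)$. Let $i$ be the largest index with $p_i(n)>q_i(n)$, and let $k$ be the smallest index above $i$ with $p_k(n)<q_k(n)$. Transfer the amount $\min\{p_i(n)-q_i(n),\,q_k(n)-p_k(n)\}$ from coordinate $i$ to coordinate $k$. The resulting vector is still decreasing, majorizes $\mathbf q(n)$, and agrees with it in at least one more coordinate. Since $p_i\ge p_k$ at all shock steps, before and after the transfer, Lemma 2.6 applies to the pair $(i,k)$. Finitely many transfers lead to $\mathbf q$.

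Third, take any array of label probabilities and any $i<k$. Replace coordinates $i$ and $k$ by their maximum and minimum, at all shock steps simultaneously. By Lemma 2.6 this decreases $Y$. A fixed finite sequence of such operations, that of bubble sort for example, sorts every vector and so turns $\mathbf p'$ into $\mathbf q$. Hence $Y(\mathbf q)\le_{st}Y(\mathbf p')$, and (2.6) follows.

Conversely, assume (2.6), and let $t$ be a Lebesgue point of all the rates. Start from $\mathbf x=\mathbf 0$, with no environment and no jumps of type (c). Let the pressure be $s/\epsilon$ on $[t,t+\epsilon]$ and zero elsewhere. At time $t+\epsilon$ the facilities are independent, and as $\epsilon\to0$ the probability that facility $i$ is in state 0 tends to $e^{-s\gamma_i(t)}$. Let $\Gamma_k$ be the sum of the $k$ smallest $\gamma_i(t)$, and define $\Gamma_k'$ likewise. In the limit,

$$e^{-s\Gamma_k}\le P\{N\le m-k\}\le\binom mke^{-s\Gamma_k}.\tag{2.8}$$

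Thus (2.6) gives $e^{-s\Gamma_k'}\le\binom mke^{-s\Gamma_k}$. Letting $s\to\infty$ yields $\Gamma_k\le\Gamma_k'$, which is (2.7). ∎

Comparison of point processes by thinning is classical (see Rolski and Szekli (1991)). Broman (2007) used the filter of a hidden two-state chain to obtain stochastic domination. Koole (1996) propagated distributional inequalities forward in time to prove that equal Bernoulli routing to identical exponential servers is pathwise optimal. The new ingredient here is invariant (B), which compares two filters along the same record while one process is thinned to imitate the other.

We now return to problem (1.1). Let $\Theta$ be an interval of real numbers or of integers. For $\mathbf r\in\Theta^m$, write $Y(\mathbf r)$ for the process with rates $\gamma(t;r_i)$.

**THEOREM 2.8** *Suppose $\gamma(t;\theta)$ is increasing in $\theta$ for all $t$, or decreasing in $\theta$ for all $t$. If it is concave in $\theta$, then in every cooperative system*

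$$\mathbf r\ge_m\mathbf s\ \Rightarrow\ Y(\mathbf r)\le_{st}Y(\mathbf s).\tag{2.9}$$

*If $m\ge2$ and $\gamma$ is continuous, concavity is also necessary for this conclusion.*

**PROOF** Monotonicity in $\theta$ makes the rates ranked. For concave $\phi$, the relation $\mathbf r\ge_m\mathbf s$ implies $(\phi(r_i))\ge^{wm}(\phi(s_i))$ (Marshall and Olkin (1979, Section 5.A)). So Theorem 2.7 applies. For necessity take $\mathbf r=(\theta-\delta,\theta+\delta,\theta,\dots,\theta)$ and $\mathbf s=(\theta,\dots,\theta)$. The inequality between the total rates in (2.7) is midpoint concavity, and continuity completes the proof. ∎

Thus every decreasing [increasing] functional of the path is stochastically Schur convex [concave] in the usual stochastic ordering. If the equal allocation is feasible, it solves (1.1) for all increasing $f$ at once. For an integer resource the same is true of an allocation whose entries differ by at most one.

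Taking $a\equiv1$, $\mathbf X(0)=\mathbf 0$ and no jumps of type (c), we recover the Schur convexity in Theorem 2.9 of Liyanage and Shanthikumar (1993) for locally integrable hazard rates.

When the comparison is with exactly equal rates and there is no environment, the interaction need not be monotone.

**THEOREM 2.9** *Let $\boldsymbol\gamma$ be ranked and the initial law exchangeable. Suppose that, when $N=k$, facility $i$ switches from 0 to 1 at rate $\gamma_i(t)a(t,k)$ and from 1 to 0 at rate $\rho(t,k)$. Here $a$ and $\rho$ are any bounded nonnegative measurable functions. Then the process $N$ increases stochastically when every $\gamma_i(t)$ is replaced by $m^{-1}\sum_l\gamma_l(t)$.*

**PROOF** Pass to discrete time as before, generating the returns as in Remark 2.4 (i). The computation of $u$ in Lemma 2.6 does not use monotonicity, and it shows that $u\ge0$ for each pair $i<l$. The history of $N$ is a function of the record of any pair. Therefore $\alpha_i=P\{x_i=1\mid N_0,\dots,N_{n-1}\}$, evaluated at time $n-1$, is decreasing in $i$.

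If $N_{n-1}=k$, Chebyshev's sum inequality bounds the conditional probability of an increase at shock step $n$:

$$a_n(k)\sum_ip_i(n)(1-\alpha_i)\le a_n(k)\,\frac{m-k}m\sum_ip_i(n).$$

The right side is the corresponding probability for equal rates. The probabilities of a decrease are the same in the two systems. With equal rates $N$ is Markov, and each of its kernels is monotone because it moves by at most one unit in a fixed direction. Apply Lemma 2.5. ∎

The next examples show that three of the hypotheses of Theorem 2.7 cannot be dropped.

**EXAMPLE 2.10** (i) *Unequal return rates.* Take two independent facilities with constant rates $\gamma_i$ and return rates $\rho_1\ne\rho_2$. Put $G=\gamma_1+\gamma_2$, $H=\rho_1+\rho_2$ and $C=\gamma_1\rho_1+\gamma_2\rho_2$. Then

$$P\{N(t)=0\mid N(0)=0\}=1-Gt+\tfrac12(G^2+C)t^2+O(t^3),$$
$$P\{N(t)=2\mid N(0)=2\}=1-Ht+\tfrac12(H^2+C)t^2+O(t^3).$$

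A transfer between $\gamma_1$ and $\gamma_2$ changes $C$ but not $G$ or $H$. For small $t$ it raises both probabilities or lowers both. So no ordering is valid for both initial states.

(ii) *Decreasing pressure.* Let $m=3$, start from $\mathbf 0$, allow no returns, and take $a(0)=a(1)=1$, $a(2)=\epsilon$. Let $T$ be the time of the third switch. As $\epsilon\to0$, the law of $\epsilon T$ tends to a mixture of exponentials, in which rate $\gamma_i$ has weight $P\{i\text{ switches last}\}$. The weight of rate 1 is $64/105$ for $\boldsymbol\gamma=(4,2,1)$, and it is larger, $9/14$, for $\boldsymbol\gamma'=(3,3,1)$. The tails of $T$ therefore contradict (2.6) for small $\epsilon$. This is the behavior of the last spacing noted by Pledger and Proschan (1971).

(iii) *Rates that cross* (compare Barbour, Lindvall and Rogers (1991)). Take two independent facilities, started at 0, with no returns. Let $\boldsymbol\gamma=(2,0)$ before time $\epsilon$ and $(0,2)$ afterwards, and let $\boldsymbol\gamma'=(1,1)$. As $\epsilon\to0$, the increasing event $\{N(\epsilon)\ge1,\,N(1)=2\}$ has probability asymptotic to $2\epsilon(1-e^{-2})$ under $\boldsymbol\gamma$, but only to $2\epsilon(1-e^{-1})$ under $\boldsymbol\gamma'$.

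## 3. Sample Path Transposition Increasingness

In this section the facilities may respond differently to the resource, and $Y(\mathbf r)$ is the process with rates $\gamma_i(t;r_i)$.

**DEFINITION 3.1** We write $\mathbf s\ge_a\mathbf r$ if $\mathbf s$ is reached from $\mathbf r$ by finitely many interchanges, each of which puts two coordinates into decreasing order. The rates are *submodular* if, for all $t$, $i<k$ and $\theta\le\theta'$,

$$\gamma_i(t;\theta)+\gamma_k(t;\theta')\le\gamma_i(t;\theta')+\gamma_k(t;\theta).\tag{3.1}$$

**THEOREM 3.2** *Suppose the rates are submodular and, for all $t$, increasing [decreasing] in both $i$ and $\theta$. Then in every cooperative system*

$$\mathbf s\ge_a\mathbf r\ \Rightarrow\ Y(\mathbf r)\le_{st}Y(\mathbf s).$$

**PROOF** It suffices to consider one interchange, with $i<k$ and $r_i=s_k=\theta\le\theta'=r_k=s_i$. By Remark 2.4 (ii), facilities $i$ and $k$ form a cooperative system. The pair $(\gamma_i(t;\theta),\gamma_k(t;\theta'))$ is ranked, and both $\gamma_i(t;\theta')$ and $\gamma_k(t;\theta)$ lie between its entries. Together with (3.1) this gives (2.7) for two facilities. Apply Theorem 2.7. ∎

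Hence, for increasing $f$ and a permutation invariant $\mathcal S$, the search in (1.1) may be confined to $r_1\ge\dots\ge r_m$. For independent facilities that switch once, Theorem 3.2 is Theorem 3.6 of Liyanage and Shanthikumar (1993).

In a system that runs over time, the shares can also be rearranged as time passes.

**THEOREM 3.3** *Let the facilities of a cooperative system have a common rate function $\gamma(t;\theta)$, increasing [decreasing] in $\theta$ for all $t$. Let $\pi_t$ be a measurable schedule of permutations fixed in advance. If facility $i$ receives $r_{\pi_t(i)}$ at time $t$, the resulting process is stochastically larger than $Y(\mathbf r)$.*

**PROOF** The rates of the fixed allocation are ranked. At each time the scheduled rates are a permutation of them, so (2.7) holds. ∎

## 4. Applications

In this section we apply the results to queueing, manufacturing, reliability and epidemic models. In each case the only work is to identify a cooperative system.

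### 4.1 *Heterogeneous Servers with Resequencing*

Consider $m$ exponential servers with rates $\mu_i>0$. They are fed by one first-come first-served queue with $B\le\infty$ waiting places, and the system starts empty. The arrival times $A_1\le A_2\le\cdots$ form any locally finite sequence independent of the service mechanism. A customer who finds idle servers picks one of them uniformly at random, and service is not interrupted. For Poisson input the stationary law is explicit (Gumbel (1960)).

Let $L(t)$ be the number of customers waiting or in service. When $B=\infty$, let $W_n$ be the waiting time of customer $n$. Let $T_n$ be the time from $A_n$ until customers $1,\dots,n$ have all been served, that is, the total delay including resequencing.

**THEOREM 4.1** *One has $L^{\boldsymbol\mu}\ge_{st}L^{\boldsymbol\mu'}$ for every arrival sequence if and only if $\boldsymbol\mu\ge^{wm}\boldsymbol\mu'$. In that case, if $B=\infty$, the sequence $(W_1,W_2,\dots)$ and each single $T_n$ are also stochastically larger under $\boldsymbol\mu$.*

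**PROOF** Condition on the arrivals. Let $x_i=1$ mean that server $i$ is idle, and let $-z$ be the number waiting, so that $L=m-N-Z$. There are three kinds of transitions.

1. Completions when nobody waits are switches (b), with $\gamma_i=\mu_i$ and the increasing pressure $a=I\{z=0\}$.
2. Completions when somebody waits are jumps $z\mapsto\min\{z+1,0\}$ at the epochs of a Poisson clock of rate $M=\sum\mu_i$.
3. An arrival sets a uniformly chosen nonzero coordinate of $\mathbf x$ to 0. If $\mathbf x=\mathbf 0$, it replaces $z$ by $\max\{z-1,-B\}$ instead.

The kernels in 2 and 3 are neutral, and the one in 2 is clearly monotone. For 3, let $(\mathbf x,z)\le(\mathbf x',z')$, and choose in each state the first idle server in a common random ordering. The server chosen in $\mathbf x'$, if there is one, is either also chosen in $\mathbf x$ or already busy there. Moreover, $z'$ can decrease only if $\mathbf x=\mathbf x'=\mathbf 0$. So the order is preserved.

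By Theorem 2.7, replacing $\boldsymbol\mu$ by $\boldsymbol\mu'$ in 1 increases $(N,Z)$ stochastically. Raising the clock rate in 2 from $M$ to $\sum\mu_i'\ge M$ adds only upward jumps, and so increases it again by Lemma 2.5. This orders $L$. For necessity, let $m$ customers arrive at time 0 and use (2.8).

Now let $B=\infty$. The $k$-th departure epoch $D_k$ is an increasing functional of $L$, and $W_n=(D_{n-m}-A_n)^+$, with $D_k=0$ for $k\le0$. Customers after the $n$-th do not affect $T_n$. When they are deleted, $T_n=\inf\{t\ge A_n:L(t)=0\}-A_n$, which is again increasing in $L$. ∎

### 4.2 *Assembly Line with Parallel Stations*

Suppose a team of $r$ workers processes a part at the exponential rate $c(r)>0$, where $c$ is increasing and concave. For one stage of parallel stations, operated as in Section 4.1 with unlimited buffer, Theorem 4.1 applies. It shows that teams of as nearly equal size as possible stochastically minimize the work in process, the waiting times and each resequenced delay, whatever the input.

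Now put several such stages in series, each with a fixed number of stations and a fixed work force.

**THEOREM 4.2** *If equal teams are feasible within every stage, then they stochastically maximize the cumulative output process of the line.*

**PROOF** Fix the input to a stage. By Theorem 4.1, equalizing its teams increases its cumulative output. Also, the cumulative output of a stage with equal teams increases stochastically with its cumulative input. Indeed, whenever two copies have made the same number of departures, the copy with more arrivals has at least as large a departure rate. Induction over the stages gives the result. ∎

### 4.3 *Repairable Reliability/Performability System*

Consider $m$ components, all working at time 0. When $k$ of them are down, a working component $i$ fails at rate $\lambda_i(t)a(k)$, and a failed component $i$ is repaired at rate $\mu_i\rho(k)$. We take $a$ increasing, which expresses load sharing, and $\rho$ decreasing. For instance, $\rho(k)=\min\{1,d/k\}$ describes $d$ crews that divide their effort equally.

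Let $U(t)$ be the number of working components. Let $V$ be any increasing functional of $U$. Examples are the time to first failure of a $k$-out-of-$m$ system, and the accumulated performance $\int_0^Tc(U(t))\,dt$ for any increasing $c$.

**THEOREM 4.3** (i) *If $\mu_i=\mu$ and $\lambda_i(t)=\lambda(t;r_i)$, with $\lambda$ decreasing and concave in $r_i$, then $\mathbf r\ge_m\mathbf s$ implies $V(\mathbf r)\ge_{st}V(\mathbf s)$.*

(ii) *If $\lambda_i(t)=\lambda$ and $\mu_i=\mu(r_i)$, with $\mu$ increasing and concave, then $\mathbf r\ge_m\mathbf s$ implies $V(\mathbf r)\le_{st}V(\mathbf s)$.*

**PROOF** In (i), let state 1 mean "failed". The pressure $a(N)$ is increasing and the return rate $\mu\rho(N)$ is decreasing. In (ii), let state 1 mean "working". The pressure $\rho(m-N)$ is increasing and the return rate $\lambda a(m-N)$ is decreasing. In both cases apply Remark 2.4 (i) and Theorem 2.8. ∎

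Under these concavity assumptions, then, a budget for preventing failures should be concentrated and a budget for speeding up repairs should be spread evenly, for every increasing utility.

### 4.4 *Epidemics with Reinfection*

Consider a finite population divided into groups, with $I_g(t)$ infectives in group $g$. A susceptible individual $i$ of group $g$ is infected at rate $\gamma_i\sum_h\beta_{gh}I_h(t)$, where $\beta_{gh}\ge0$. An infective of group $g$ becomes susceptible again at rate $\delta_g>0$. The initial law is invariant under permutations within groups.

**THEOREM 4.4** (i) *If within each group the susceptibilities $\boldsymbol\gamma$ weakly sup-majorize $\boldsymbol\gamma'$, then the vector process $(I_g(t))_g$ is stochastically smaller under $\boldsymbol\gamma$. So is the extinction time.*

(ii) *Suppose instead that there is one group, that everyone is initially infected, and that infective $i$ infects each susceptible at rate $w_i$. If $\mathbf w\ge^{wm}\mathbf w'$, the extinction time is stochastically smaller under $\mathbf w$.*

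**PROOF** For (i), take one group as the facilities and the configuration of the others as the environment. By the constructions in Remark 2.4 this is a cooperative system. Apply Theorem 2.7 to one group at a time.

For (ii), use the graphical construction of Harris (1978). Survival to time $t$ from the fully infected state means that some infection path joins time 0 to time $t$. Reversing time and all arrows preserves this event and turns the infectivities $w_i$ into susceptibilities. Now apply (i). ∎

For one group with positive rates, the mean persistence time from quasi-stationarity is the reciprocal of the exponential decay rate of the survival probability. It is therefore ordered in the same way. Clancy (2018) obtained such majorization comparisons for the leading exponential order of this mean as the population grows. Theorem 4.4 gives them exactly, for every population size and on both sides of the epidemic threshold. In the case of susceptibility it orders the whole course of the epidemic.
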